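\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SDP}{\textbf{SDP}}\newcommand{\DNN}{\textbf{DNN}}
\newcommand{\FR}{\textbf{FR}}\newcommand{\SR}{\textbf{SR}}
\newcommand{\QAP}{\textbf{QAP}}\newcommand{\GP}{\textbf{GP}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\sd}{sd}\DeclareMathOperator{\dist}{dist}
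\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\aut}{aut}

\title{Universality of Symmetry Reduced Semidefinite\\ and Doubly Nonnegative Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which semidefinite programs can remain after symmetry reduction, \SR, and facial reduction, \FR, are applied to the doubly nonnegative, \DNN, relaxation of a highly symmetric combinatorial problem. We show that the block structure imposed by the group is the only restriction. Let $K$ be any transitive permutation group. Every nonempty bounded rational affine section of a product of cones of $K$-invariant positive semidefinite matrices is affinely isomorphic to the symmetry reduced optimal set of the \DNN{} relaxations of the quadratic assignment, graph partition and stable set problems for one unweighted graph. This graph has polynomial size, and $K\times\Z_2^a$ acts transitively on it.

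A dichotomy follows for graphs that are invariant under $K$ times an abelian group. If the commutant of $K$ is commutative, then \SR{} always gives a linear program. For every other $K$, there are such graphs on $N$ vertices whose optimal sets have singularity degree $N^{\Omega(1)}$, even after both reductions. We also show that deciding exactly whether one of these bounds reaches a given value, for Cayley graphs of $2$-groups of nilpotency class two, is equivalent to general semidefinite feasibility.
\end{abstract}

\tableofcontents

\section{Introduction}

We study the limits of symmetry reduction, \SR, and facial reduction, \FR, in semidefinite programming, \SDP. We work with the doubly nonnegative, \DNN, relaxations of the quadratic assignment problem, \QAP, the graph partition problem, \GP, and the stable set problem. The setting is favourable to \SR: the data is an unweighted graph on which a known group acts transitively. We prove that the reduced optimal set can nevertheless be any bounded rational spectrahedron that fits into blocks of the kind that the group allows.

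The use of \SR{} in \SDP{} goes back to Schrijver~\cite{Sch}; see also~\cite{GaP,dKS}. One large matrix variable is replaced by the diagonal blocks of the commutant of the group. When the commutant is commutative the result is a linear program. This happens for Cayley graphs of abelian groups, see e.g.,~\cite{DLV}. The purpose of \FR, due to Borwein and Wolkowicz~\cite{BW}, is to restore strict feasibility. The number of steps that it needs is the singularity degree, and Sturm~\cite{Stu} used this number to bound the distance from an almost feasible point to the feasible set. Hu, Sotirov and Wolkowicz~\cite{HSW} showed how to carry out the two reductions together. They proved that \SR{} preserves the singularity degree, and observed that one \FR{} step suffices for the feasible sets of their \DNN{} relaxations. In this way they obtained bounds for symmetric \QAP{} instances of size up to $512$.

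The error in a computed solution, however, is tied to the singularity degree of the \emph{optimal} set, see e.g.,~\cite{Pat}. One may hope that zero-one data, a transitive group and small blocks keep this set simple. Our main result, Theorem~\ref{thm:main}, shows that they do not. For any transitive group $K$, every bounded rational system over the cone of $K$-invariant positive semidefinite matrices is realized by a graph of polynomial size that is invariant under $K\times\Z_2^a$. The abelian factor repeats the blocks of $K$ but does not enlarge them.

We use this to decide exactly which groups prevent high singularity degree. Among graphs invariant under $K$ times an abelian group, the singularity degree of the reduced optimal set is bounded if, and only if, the commutant of $K$ is commutative. In all other cases it can grow as a power of the number of vertices, and the Lov\'asz number can miss an integer by a doubly exponentially small amount. This occurs, for instance, for Cayley graphs of the product of any fixed nonabelian group with abelian groups. We also find that Cayley graphs of $\Z_2^a$ give all rational polytopes, that one dihedral factor of order eight gives all systems with $2\times2$ blocks, and that $2$-groups of class two give all of \SDP.

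Theorems of this type take their name from Mn\"ev's universality theorem~\cite{Mn}. In linear programming they are known for transportation polytopes~\cite{DO} and for relaxations of several NP-hard problems~\cite{PW}. The closest result for \SDP{} that we know is due to Bhardwaj, Chen and Narayanan~\cite{BCN}. They encode semidefinite feasibility in the optimal face of the Max-Cut relaxation of an unweighted graph. Hu~\cite{Hu1,Hu2} constructs relaxations of binary programs whose singularity degree is linear in the number of variables. These results prescribe no symmetry, and transitivity is a real obstacle: for a vertex-transitive graph, the Max-Cut bound is just an eigenvalue bound~\cite{DP}. On the combinatorial side, the clique number is known to remain NP-hard for Cayley graphs~\cite{GR}.

Our construction uses the classical link between point sets in finite projective spaces and eigenvalues of Cayley graphs, see e.g.,~\cite{CK}. The blocks of an invariant matrix are indexed by the points of a projective plane, and its entries are essentially sums of blocks along lines. An edge forces one such sum to take its smallest allowed value. We arrange the points so that these conditions express the given equations, while all other entries stay nonnegative.

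\subsection{Outline}
Section~\ref{sec:back} fixes the notation and states the relaxations. Section~\ref{sec:main} contains the construction. There we also show that it carries over singularity degree, error bounds and objective functions. Section~\ref{sec:app} gives the dichotomy and the results on Cayley graphs. We conclude in Section~\ref{sec:concl}.

\section{Background}\label{sec:back}

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $X\succeq0$ for positive semidefiniteness, and $X\ge0$ for entrywise nonnegativity. The vector and matrix of all ones are $e$ and $J$.

\subsection{Facial reduction and singularity degree}

A \emph{conic system} $(\cK,\cL)$ consists of a closed convex cone and an affine subspace. Suppose that $\cF=\cK\cap\cL\neq\emptyset$, and let $\cK_0=\cK$. An \FR{} \emph{step} chooses a linear functional $W_j$ that is nonnegative on $\cK_{j-1}$ and zero on $\cL$, and sets $\cK_j=\cK_{j-1}\cap\ker W_j$. The \emph{singularity degree}, $\sd(\cK,\cL)$, is the least number of steps that reaches the minimal face of $\cK$ containing $\cF$. The system has an \emph{error bound with exponent} $\gamma>0$ if on each bounded set there is a $\kappa$ with
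\[
\dist(x,\cF)\le\kappa\big(\dist(x,\cK)+\dist(x,\cL)\big)^\gamma .
\]

\begin{theorem}[\cite{Stu,Lou}]\label{thm:sturm}
A feasible conic system over a symmetric cone has an error bound with exponent $2^{-\sd(\cK,\cL)}$.
\end{theorem}

As in the reduced programs of~\cite{HSW}, we treat a \DNN{} constraint in \emph{split form}. The cone is $\{(Y,Y') \mid Y\succeq0,\ Y'\ge0\}$, and $Y=Y'$ is among the equations. The \emph{optimality system} of a program consists of its constraints and the equation that sets the objective equal to the optimal value.

\begin{definition}
The system $(\cK,\cL)$ is a \emph{retract} of $(\cK',\cL')$ if there are linear maps $\iota,\rho$ such that $\rho\iota$ is the identity and
\[
\iota(\cK)\subseteq\cK',\quad \iota(\cL)\subseteq\cL',\quad
\rho(\cK')\subseteq\cK,\quad \rho(\cK'\cap\cL')\subseteq\cK\cap\cL .
\]
\end{definition}

\begin{lemma}\label{lem:retract}
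Let the feasible system $(\cK,\cL)$ be a retract of $(\cK',\cL')$. Then $\sd(\cK,\cL)\le\sd(\cK',\cL')$, and every error bound exponent of $(\cK',\cL')$ is one of $(\cK,\cL)$.
\end{lemma}
\begin{proof}
Let $\cF,\cF'$ be the feasible sets. Take \FR{} steps $W_1,\dots,W_r$ for $(\cK',\cL')$, with faces $\cK'_j$, that end at the minimal face. Then the functionals $W_j\circ\iota$ are \FR{} steps for $(\cK,\cL)$, with faces $\cK_j=\cK\cap\iota^{-1}(\cK'_j)$. Let $f$ be the minimal face containing $\cF$. The face $\cK'\cap\rho^{-1}(f)$ contains $\cF'$, and hence contains $\cK'_r$. So each $x\in\cK_r$ satisfies $x=\rho\iota x\in f$, and $\cK_r=f$.

The second claim follows from $\dist(x,\cF)\le\|\rho\|\dist(\iota x,\cF')$, from $\dist(\iota x,\cK')\le\|\iota\|\dist(x,\cK)$, and from the same inequality for $\cL$.
\end{proof}

\subsection{Group invariance and symmetry reduction}

For a group $\cG$ of permutation matrices, let $A_\cG$ be its commutant and let $\cJ_\cG$ be the space of symmetric matrices in $A_\cG$. The group average $\mathcal R_\cG$ maps symmetric matrices onto $\cJ_\cG$ and preserves semidefiniteness and nonnegativity. For a $\cG$-invariant program it also preserves feasibility and the objective value. \SR{} restricts the variable to $\cJ_\cG$. We call the set of invariant optimal solutions the \emph{reduced optimal set}.

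Let $K$ be a transitive permutation group on a set $\Lambda$ with $n$ elements. Then $\cJ_K$ has a basis $R_0=I,R_1,\dots,R_d$ of zero-one matrices with sum $J$, and $R_i$ has constant row sums $n_i$. We take this basis as the description of $K$. For $X\in\cJ_K$ we write $X=\sum_iX[i]R_i$. The cone
\[
\cC=\{X\in\cJ_K\mid X\succeq0\}
\]
is the cone of squares of the Jordan algebra $\cJ_K$, so it is a symmetric cone. By considering $2\times2$ minors we see that each $X\in\cC$ satisfies
\begin{equation}\label{eq:dom}
|X[i]|\le X[0],\qquad i=0,\dots,d .
\end{equation}

\begin{definition}
For $X=(X_1,\dots,X_p)\in\cJ_K^p$ let $\sigma(X)=\sum_kX_k[0]$, and let $\Delta=\{X\in\cC^p\mid\sigma(X)=1\}$. A \emph{$K$-system} is a conic system $(\cC^p,\cL)$ with
\[
\cL=\{X\in\cJ_K^p\mid \sigma(X)=1,\ a(X)=0\ \ \forall a\in\cA\},
\]
where $\cA$ is a finite set of nonzero linear forms in the $X_k[i]$ with integer coefficients, given in binary. Its feasible set is $\cF=\cC^p\cap\cL$.
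\end{definition}

\begin{remark}\label{rem:normal}
A nonnegative scalar variable can be represented by a block that is constrained to be a multiple of $J$. Consider any rational affine section of a power of $\cC$, together with a rational bound on $\sigma$. We add a slack variable for the bound, rescale so that $\sigma=1$, multiply the constant terms by $\sigma(X)$, and clear denominators. This gives a $K$-system with an affinely isomorphic feasible set.
\end{remark}

\subsection{The relaxations}

Let $N=qm$ with $q,m\ge2$, and let $A\in\mathbb S^N$ have zero diagonal. Except in Corollary~\ref{cor:obj}, $A$ is the adjacency matrix of a graph $\Gamma$. We want to split $\Gamma$ into $q$ parts of size $m$ with few edges inside the parts. This is the \GP{} for the complement of $\Gamma$. Its \DNN{} relaxation~\cite{KR} is
\begin{equation}\label{eq:GP}
\min\{\langle A,Y\rangle\mid \diag(Y)=e,\ Ye=me,\ Y\succeq0,\ Y\ge0\}.
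\end{equation}
The same problem is a \QAP{} with data $A$ and $B=I_q\otimes(J_m-I_m)$. The \DNN{} relaxation of~\cite{ZKRW,PR}, which is the one solved in~\cite{HSW}, is
\begin{equation}\label{eq:QAP}
\begin{array}{rl}
\min&\langle A\otimes B,Z\rangle\\
\text{s.t.}&\langle J,Z\rangle=N^2,\qquad \langle I\otimes(J-I)+(J-I)\otimes I,Z\rangle=0,\\
&\langle I\otimes E_{ii},Z\rangle=\langle E_{ii}\otimes I,Z\rangle=1,\quad i=1,\dots,N,\\
&Z\succeq0,\quad Z\ge0,
\end{array}
\end{equation}
where the $E_{ii}$ are the diagonal matrix units. For the stable set problem we use the Lov\'asz number~\cite{Lov}
\begin{equation}\label{eq:theta}
\vartheta(\Gamma)=\max\{\langle J,Y\rangle/N\mid\trace(Y)=N,\ Y\text{ vanishes on the edges},\ Y\succeq0\},
\end{equation}
and Schrijver's \DNN{} bound $\vartheta'(\Gamma)$~\cite{Sch}, in which $Y\ge0$ is added. We call these \emph{the four relaxations}. When we reduce by a group $\cG$ of automorphisms of $\Gamma$, it is understood that \eqref{eq:QAP} is reduced by $\cG\times\aut(B)$.

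The bounds \eqref{eq:GP} and \eqref{eq:QAP} are known to agree, see~\cite{dKPSD}. We need the correspondence between their solutions. Let $B'=J-I-B$ and
\[
\Theta(Y)=\frac1N\Big(I\otimes I+\frac{(Y-I)\otimes B}{m-1}+\frac{(J-Y)\otimes B'}{N-m}\Big),\qquad
\Upsilon(Z)_{uv}=\sum_{x,y}(I+B)_{xy}Z_{(u,x),(v,y)} .
\]
Then $\Upsilon(\Theta(Y))=Y$. Since $I+B\succeq0$, the map $\Upsilon$ preserves semidefiniteness.

\begin{lemma}\label{lem:qap}
We have $\Theta(Y)\succeq0$ if, and only if, $J/q\preceq Y\preceq mI$. The map $\Theta$ is a bijection from the feasible set of \eqref{eq:GP} to the $\aut(B)$-invariant feasible points of \eqref{eq:QAP}. The map $\Upsilon$ takes all feasible points of \eqref{eq:QAP} to feasible points of \eqref{eq:GP}. Both preserve objective values.
\end{lemma}
\begin{proof}
The commutant of $\aut(B)$ is spanned by $I,B,B'$. So an invariant $Z$ has the form
\[
Z=\frac1N\Big(Y_0\otimes I+\frac{Y_1\otimes B}{m-1}+\frac{Y_2\otimes B'}{N-m}\Big).
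\]
On the three common eigenspaces of $B$ and $B'$, the first of which is spanned by $e$, the blocks of $NZ$ are
\[
Y_0+Y_1+Y_2,\qquad Y_0+Y_1-\frac{Y_2}{q-1},\qquad Y_0-\frac{Y_1}{m-1}.
\]
For $Z=\Theta(Y)$ they are
\begin{equation}\label{eq:three}
J,\qquad \frac{qY-J}{q-1},\qquad\frac{mI-Y}{m-1},
\end{equation}
which proves the first claim.

Let $Z$ be invariant and feasible. Then $Y_0=I$, and $Y_1,Y_2$ are nonnegative with zero diagonal. The first block is positive semidefinite with unit diagonal and entry sum $N^2$, so it equals $J$. Thus $Z=\Theta(Y)$ with $Y=I+Y_1$. From $Y\succeq J/q$ we get $e^TYe\ge mN$, and then $Y\preceq mI$ gives $Ye=me$.

Conversely, let $Y$ be feasible for \eqref{eq:GP}. Then $0\le Y\le J$. We have $Y\succeq J/q$ since $Ye=me$, and $Y\preceq mI$ since $Y$ is nonnegative with row sums $m$. So $\Theta(Y)$ is feasible, with value $\langle A,Y\rangle$. Finally, averaging $Z$ over $\aut(B)$ changes neither $\Upsilon(Z)$ nor the objective value.
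\end{proof}

Program \eqref{eq:GP} has the strictly feasible point
\begin{equation}\label{eq:slater}
I+\tfrac{m-1}{N-1}(J-I).
\end{equation}
Program \eqref{eq:QAP} has none. Its \FR{} in~\cite{ZKRW,HSW} restricts the semidefinite cone to the face
\begin{equation}\label{eq:face}
\{Z\succeq0\mid Z(x\otimes e)=Z(e\otimes x)=0\ \ \forall x\perp e\},
\end{equation}
and the nonnegative cone to the face given by the second equation in \eqref{eq:QAP}.

\section{Universality of the symmetry reduced program}\label{sec:main}

We now state our main result.

\begin{theorem}\label{thm:main}
Given a transitive group $K$ on $\Lambda$ and a $K$-system with feasible set $\cF$, one can construct in polynomial time a graph $\Gamma$ on $\Lambda\times\Z_2^a$ with $N=qm$ vertices, a group $\cG$ with $K\times\Z_2^a\le\cG\le\aut(\Gamma)$, and an injective rational linear map $\Psi:\cJ_K^p\to\cJ_\cG$, such that the following hold.
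\begin{enumerate}
\item The invariant feasible points with value $0$ form the set $\Psi(\cF)$ in \eqref{eq:GP}, and the set $\Theta(\Psi(\cF))$ in \eqref{eq:QAP}.
\item We have $\vartheta'(\Gamma)\le\vartheta(\Gamma)\le m$. In both programs, the invariant feasible points with value $m$ form the set $\Psi(\cF)$.
\end{enumerate}
Thus, if $\cF\ne\emptyset$, then the reduced optimal set of each of the four relaxations is affinely isomorphic to $\cF$. If $\cF=\emptyset$, then \eqref{eq:GP} and \eqref{eq:QAP} have positive optimal value and $\vartheta(\Gamma)<m$.
\end{theorem}

The proof has three steps. We rewrite the system as entrywise comparisons, draw the comparisons in a projective plane, and read off the graph from the drawing.

\subsection{Entrywise comparisons}

An edge of the graph will only be able to say that a nonnegative expression is zero. Moreover, the expression will involve the same coordinate $[i]$ of each block. We first show that constraints of this kind suffice.

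A \emph{comparison} in variables $U_u\in\cJ_K$, $u\in\cU$, consists of a set $\cI\subseteq\{0,\dots,d\}$ and an expression
\[
G(U)=\frac\gamma2J+\sum_u\alpha_uU_u,\qquad\gamma\in\{0,1\},\quad0\neq\alpha\in\Z^\cU .
\]
Its \emph{equations} are $G(U)[i]=0$ for $i\in\cI$. It \emph{holds} if its equations are satisfied and $G(U)\ge0$.

\begin{lemma}\label{lem:comp}
From a $K$-system one can construct in polynomial time a list of comparisons, a rational affine map $X\mapsto U(X)$ on the hyperplane $\sigma=1$, a rational linear map $\Pi_0$, a positive integer $M$, and a number $\theta\in\frac1{2M}\Z$ with the following properties. The integer $M$ and the coefficients $\alpha_u$ are polynomially bounded.
\begin{enumerate}
\item[(a)] We have $\Pi_0(U(X))=X$ and $\Pi_0(\cC^\cU)\subseteq\cC^p$.
\item[(b)] Let $X\in\Delta$. Then $U_u(X)\in\cC$, $0\le U_u(X)\le J/2$, and $\sum_uU_u(X)[0]=\theta$. All comparisons hold, except possibly one for each $a\in\cA$. That comparison has $\cI=\{0,\dots,d\}$ and $G(U(X))=\delta\,a(X)J$, for a constant $0<\delta\le1$.
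\item[(c)] Every solution $U$ of the equations has $\sum_uU_u[0]=\theta$. If moreover each $U_u$ satisfies \eqref{eq:dom}, then $U=U(X)$ for some $X\in\cL$.
\end{enumerate}
\end{lemma}
\begin{proof}
We describe all variables and expressions multiplied by $2M$, so that the permitted constant term is $MJ$. Let $\pi(X_k)=\sum_in_iX_k[i]/n$ be the average entry of $X_k$. Define the scalars
\[
\zeta=1,\qquad\xi_{ki}=X_k[i]+1,\qquad\eta_k=\pi(X_k).
\]
Each $a(X)$ is an integer combination of $\zeta$ and the $\xi_{ki}$. Let all its coefficients be smaller than $2^b$ in absolute value. For $s=\zeta$ and for each $s=\xi_{ki}$, we introduce further scalars $s^{(l)}=2^{-l}s$, $1\le l\le b$. By binary expansion, $2^{-b}a(X)$ is a combination of these with coefficients $0,\pm1$. For $X\in\Delta$ all the scalars so far lie in $[0,2]$. Let $M$ be the larger of $2n+2$ and twice their number. We add one last scalar, which makes the sum of all the scalars equal to $M$.

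The variables are the matrices $sJ$, one for each scalar $s$, together with
\[
\hat X_k=X_k+J,\qquad T=2J+2nI,\qquad T_{ki}=T-(2-\xi_{ki})R_i\quad(i\ge1).
\]
This defines $U(X)$. We impose the relations
\[
\begin{gathered}
M-M\zeta=0,\qquad M-\sum_ss=0,\qquad\sum_k\xi_{k0}=(p+1)\zeta,\qquad n\eta_k=\sum_in_i\xi_{ki}-n\zeta,\\
2s^{(l)}=s^{(l-1)}\quad(s^{(0)}=s),\qquad 2^{-b}a(X)=0\quad(a\in\cA),
\end{gathered}
\]
with the last ones written in binary as above. Each is read as a comparison among the variables $sJ$, with $\cI=\{0,\dots,d\}$. We also impose the following comparisons, where $i\ge1$:
\[
\begin{array}{ll@{\qquad}ll}
2\zeta J\le T,&\cI=\{1,\dots,d\};& T\le(2n+2)\zeta J,&\cI=\{0\};\\
T_{ki}\le T,&\cI=\{0,\dots,d\}\setminus\{i\};&\xi_{ki}J\le T_{ki},&\cI=\{i\};\\
\hat X_k\le T_{ki},&\cI=\{i\};&\hat X_k\le\xi_{k0}J,&\cI=\{0\}.
\end{array}
\]
Let $2M\theta=M+p+1+(pd+1)(2n+2)$.

(a) We have $X_k=\big(\hat X_k-\pi(\hat X_k)J\big)+\eta_kJ$, and this formula defines $\Pi_0$. The vector $e$ is an eigenvector of every matrix in $\cJ_K$. So the term in parentheses is the compression of $\hat X_k$ to $e^\perp$, and it is positive semidefinite whenever $\hat X_k$ is.

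(b) We have $T_{ki}\succeq0$ because $\|R_i\|\le n$. All entries of all variables lie in $[0,M]$. The matrix $T_{ki}$ has coordinate $\xi_{ki}$ at $i$, and its other coordinates are at least $2$. Together with \eqref{eq:dom} for $\hat X_k$, this verifies the six families above. The remaining claims follow from the definitions, with $\delta=2^{-b}/(2M)$.

(c) Consider only the equations in coordinate $0$. They show that the variables for the scalars contribute $M$ to the sum, that the $\hat X_k$ together contribute $p+1$, and that $T$ and each $T_{ki}$ contribute $2n+2$. This proves the first claim.

The variables for the scalars add up to $MJ$. If they satisfy \eqref{eq:dom}, then each of them has all coordinates equal, and so is a multiple of $J$. Now define $X$ by $X_k[i]=\xi_{ki}-1$. The relations give $X\in\cL$ and determine all the scalars. The remaining equations determine $T$, then the $T_{ki}$, and then the $\hat X_k$. Hence $U=U(X)$.
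\end{proof}

\subsection{Points and lines}

We associate with the comparisons a set $\cT$ of \emph{marked points}, each with a sign. It consists of $\nu$ positive and $\nu$ negative \emph{copies} of each $u\in\cU$, of $\beta$ negative \emph{ballast points}, and of one positive \emph{sink}. We assign marked points to \emph{special lines} of two kinds.
\begin{itemize}
\item Each comparison has a \emph{comparison line}. For each $u$ it carries $|\alpha_u|$ copies of $u$ with the sign of $\alpha_u$. It also carries $2-\gamma$ ballast points.
\item Each pair of a positive and a negative copy of the same $u$ has a \emph{copy line}. It carries these two copies and two ballast points.
\end{itemize}
No copy is used on two comparison lines, and no ballast point is used on two special lines. We let $\nu$ be the least multiple of $M$ that makes this possible. Finally we add \emph{free} ballast points, which lie on no special line. We add at least three, and stop as soon as
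\begin{equation}\label{eq:L}
L:=\beta/2+\nu\theta
\end{equation}
is a power of two. This is possible because $\nu\theta\in\frac12\Z$. Let $q$ be the least power of two that exceeds $|\cT|^2+L$, and let
\begin{equation}\label{eq:w}
w:=q/L\ge2 .
\end{equation}
All these numbers are polynomially bounded.

\begin{lemma}\label{lem:plane}
In polynomial time, $\cT$ can be placed in the projective plane over $\mathbb F_q$ so that the special lines are distinct lines containing exactly the marked points assigned to them, and every other line contains at most two marked points.
\end{lemma}
\begin{proof}
Choose any distinct lines for the comparisons. We place points one at a time by the following rule. The new point goes on the already chosen special line to which it is assigned, if there is one. It must differ from the earlier points. Apart from its own line, it must avoid every special line chosen so far and every line through two earlier points.

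Each special line has its own ballast point, so there are at most $|\cT|$ of them. Hence at most $2|\cT|+\binom{|\cT|}2\le|\cT|^2<q$ points and lines are to be avoided. Each excludes at most one point of the assigned line, so the rule can be followed. If there is no assigned line, we use any line that is not to be avoided. Under this rule, three collinear marked points always lie on the special line assigned to the one placed last.

We first place all the copies. Two copies of $u$ with opposite signs are never on the same comparison line. So the line through them contains no other copy, and we take it as their copy line. Then we place the ballast points and the sink by the same rule.
\end{proof}

A \emph{ballast line} is a line whose marked points are exactly two ballast points. The line through a free ballast point and any other ballast point is a ballast line. Also, since $q+1>|\cT|$, every unmarked point lies on a line that misses $\cT$.

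\subsection{The graph and its block diagonal form}

Let $V=\mathbb F_q^3$. We identify the point set $\cP$ of the plane with the nonzero linear forms $t$ on $V$, up to scalars. For $v\in V$ let $\ell(v)=\{t\in\cP\mid t(v)=0\}$. This is a line if $v\ne0$, and $\ell(0)=\cP$. Let $\Omega$ be the elementary abelian group of order $w$. The vertex set and the group are
\[
\Lambda\times V\times\Omega,\qquad
\cG=K\times\{v\mapsto\lambda v+v_0\mid\lambda\in\mathbb F_q^*,\ v_0\in V\}\times\mathrm{Sym}(\Omega).
\]
Thus $V\times\Omega\cong\Z_2^a$, $N=nq^3w$ and $m=nq^2w$.

Take two vertices $(x,v,\omega)$ and $(x',v',\omega')$, with $(R_i)_{xx'}=1$ and $\ell=\ell(v-v')$. Their \emph{type} is $(i,\ell,=)$ if $\omega=\omega'$, and $(i,\ell,\neq)$ otherwise. A matrix lies in $\cJ_\cG$ exactly when its entries depend only on the type. So $Y\in\cJ_\cG$ is made up of $n\times n$ submatrices $Y(\ell,=),Y(\ell,\ne)\in\cJ_K$. The edges of $\Gamma$ are the pairs of the following types:
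\begin{enumerate}
\item[(E1)] $(0,\ell,=)$, where $\ell$ is a line that misses $\cT$;
\item[(E2)] $(i,\ell,\ne)$, where $i$ is arbitrary and $\ell$ is a ballast line, a copy line, or $\cP$;
\item[(E3)] $(i,\ell,\ne)$, where $\ell$ is the line of a comparison with $i\in\cI$.
\end{enumerate}

Next we block diagonalize. On $V$ and on $\Omega$, respectively, define the matrices
\[
E_\circ=\frac1qJ,\qquad (E_t)_{vv'}=\mathbf 1[t\in\ell(v-v')]-\frac1q\quad(t\in\cP),\qquad\quad F_+=J,\qquad F_-=wI-J .
\]
The matrix $q^{-2}E_\circ$ projects onto the constants. The matrix $q^{-2}E_t$ projects onto the span of the nontrivial additive characters of $V$ that factor through $t$. These are mutually orthogonal projections with sum $I$, and so are $F_+/w$ and $F_-/w$. By counting dimensions, each $Y\in\cJ_\cG$ has a unique expression
\begin{equation}\label{eq:blocks}
Y=\sum_\pm\Phi_\circ^\pm\otimes E_\circ\otimes F_\pm+\frac1{q-1}\sum_{t\in\cP}\sum_\pm\Phi_t^\pm\otimes E_t\otimes F_\pm
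\end{equation}
with blocks $\Phi_\circ^\pm,\Phi_t^\pm\in\cJ_K$. We have $Y\succeq0$ if, and only if, all blocks lie in $\cC$. For $t\in\cP\cup\{\circ\}$ put
\[
S_t=\Phi_t^++(w-1)\Phi_t^-,\qquad D_t=\Phi_t^+-\Phi_t^-,
\]
and let $S=\sum_{t\in\cP}S_t$ and $D=\sum_{t\in\cP}D_t$. Then \eqref{eq:blocks} gives
\begin{align}
(q-1)Y(\ell,=)&=\frac{(q-1)S_\circ-S}q+\sum_{t\in\ell}S_t,\label{eq:same}\\
(q-1)Y(\ell,\ne)&=\frac{(q-1)D_\circ-D}q+\sum_{t\in\ell}D_t,\label{eq:diff}\\
S-D&=w\sum_{t\in\cP}\Phi_t^-.\label{eq:mass}
\end{align}
Taking $\ell=\cP$, we see that the diagonal entries of $Y$ equal $(S_\circ[0]+S[0])/q$, and that $Y(\cP,\ne)=(D_\circ+D)/q$.

\subsection{The reduced optimal set}

Let $\sigma(X)=1$. Give each copy of $u$ the value $U_u(X)$, each ballast point the value $J/2$, and the sink the value $(\beta/2-1)J$. We define $\Psi(X)$ by \eqref{eq:blocks} as follows. We set $\Phi_\circ^+=J$. For a positive marked point $t$ we let $\Phi_t^+$ be its value, and for a negative one we let $\Phi_t^-$ be its value. All other blocks are zero. We extend $\Psi$ linearly to $\cJ_K^p$.

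Fix a positive copy $t(u)$ of each $u$, and set $\Pi(Y)=\Pi_0\big((\Phi^+_{t(u)})_u\big)$. By Lemma~\ref{lem:comp}(a),
\begin{equation}\label{eq:Pi}
\Pi(\Psi(X))=X,\qquad\text{and}\qquad Y\succeq0\ \Longrightarrow\ \Pi(Y)\in\cC^p .
\end{equation}

\begin{lemma}\label{lem:forward}
Let $X\in\Delta$ and $Y=\Psi(X)$. Then $\diag(Y)=e$, $Ye=me$ and $J/q\preceq Y\preceq mI$. The entries of $Y$ off the edges are nonnegative. As a function of $X$, each entry on an edge is either zero or $\delta\,a(X)/(q-1)$ for some $a\in\cA$.
\end{lemma}
\begin{proof}
All blocks lie in $\cC$ and are nonnegative. The positive and negative copies cancel in $D$, so $D=-J$. By Lemma~\ref{lem:comp}(b) and \eqref{eq:L}, we have $\sum_t\Phi_t^-[0]=L$. Hence \eqref{eq:mass} and \eqref{eq:w} give $S[0]=q-1$, and so $\diag(Y)=e$.

The first sum in \eqref{eq:blocks} equals $J/q$, and $E_te=0$ for $t\in\cP$. Thus $Ye=me$ and $Y\succeq J/q$. Also $\|\Phi_\circ^+\|=n$ and $\|\Phi_t^\pm\|\le n\Phi_t^\pm[0]\le n(q-1)$. Therefore $\|Y\|\le nq^2w=m$.

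Since $S\in\cC$, we have $S\le(q-1)J$ by \eqref{eq:dom}. So \eqref{eq:same} is nonnegative, and its coordinate $0$ vanishes when $\ell$ misses $\cT$. Equation \eqref{eq:diff} becomes
\begin{equation}\label{eq:line}
(q-1)Y(\ell,\ne)=J+\sum_{t\in\ell}D_t .
\end{equation}
The right side is zero for $\cP$, for ballast lines and for copy lines. For a comparison line it equals $G(U(X))$, and Lemma~\ref{lem:comp}(b) applies. Any other line has at most two marked points, each with $D_t\ge-J/2$. So the right side is nonnegative there.
\end{proof}

For the converse, the point is to show that each marked point carries only the block of its intended sign. This is the reason for the choice \eqref{eq:w}.

\begin{lemma}\label{lem:back}
Let $Y\in\cJ_\cG$ have unit diagonal and vanish on the edges. Suppose that $\Phi_\circ^+-J$ and all the other blocks satisfy \eqref{eq:dom}. Then $Y\in\Psi(\cL)$.
\end{lemma}
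\begin{proof}
The diagonal gives $S_\circ[0]+S[0]=q$. For a line $\ell$ that misses $\cT$, (E1) and \eqref{eq:same} then give
\[
(S_\circ[0]-1)+\sum_{t\in\ell}S_t[0]=0 .
\]
All terms are nonnegative, and every unmarked point is on such a line. Using \eqref{eq:dom}, we conclude that
\[
\Phi_\circ^+=J,\qquad\Phi_\circ^-=0,\qquad\Phi_t^\pm=0\quad(t\in\cP\setminus\cT),\qquad S[0]=q-1 .
\]

Now (E2) for $\ell=\cP$ gives $D=-J$. So \eqref{eq:line} is valid. The ballast lines give $D_t+D_{t'}=-J$ whenever $t$ is a free ballast point and $t'$ is another ballast point. There are at least three free ballast points, so $D_t=-J/2$ for every ballast point. The copy lines then show that there are $U_u\in\cJ_K$ with $D_t=U_u$ at all positive copies of $u$, and $D_t=-U_u$ at all negative copies. From $D=-J$ we get $D_t=(\beta/2-1)J$ at the sink. By (E3), $U$ satisfies the equations of all the comparisons.

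We now compute the negative mass in two ways. The first claim of Lemma~\ref{lem:comp}(c) and equation \eqref{eq:mass} give, respectively,
\[
\sum_{t\text{ negative}}\big(\Phi_t^+[0]-\Phi_t^-[0]\big)=-\frac\beta2-\nu\theta=-L,\qquad
\sum_{t\in\cT}\Phi_t^-[0]=\frac{S[0]-D[0]}w=\frac qw=L .
\]
Adding these, we obtain
\[
\sum_{t\text{ negative}}\Phi_t^+[0]+\sum_{t\text{ positive}}\Phi_t^-[0]=0 .
\]
By \eqref{eq:dom}, all blocks in this sum vanish. In particular $U_u=\Phi^+_{t(u)}$ satisfies \eqref{eq:dom}. The second claim of Lemma~\ref{lem:comp}(c) gives $U=U(X)$ with $X\in\cL$. All blocks of $Y$ now agree with those of $\Psi(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The construction takes polynomial time, and $\Psi$ is injective by \eqref{eq:Pi}. Choose $v_0$ such that $\ell(v_0)$ misses $\cT$. By (E1), the sets $\{x\}\times(v+\mathbb F_qv_0)\times\{\omega\}$ partition the vertices into $m$ cliques. Hence $\vartheta(\Gamma)\le m$, see~\cite{Lov}.

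Let $X\in\cF$. By Lemma~\ref{lem:forward}, $\Psi(X)$ is feasible for \eqref{eq:GP} with value $0$, and feasible for $\vartheta$ and $\vartheta'$ with value $m$.

Conversely, let $Y\in\cJ_\cG$ have any one of these three properties. Then $Y\succeq0$ vanishes on the edges, $\diag(Y)=e$ and $Ye=me$. For $\vartheta$ and $\vartheta'$, the last two equations follow from transitivity. Hence $Y-J/q\succeq0$. This says that $\Phi_\circ^+-J$ and all other blocks lie in $\cC$. Lemma~\ref{lem:back} gives $Y=\Psi(X)$ with $X\in\cL$, and $X\in\cC^p$ by \eqref{eq:Pi}.

The statement on \eqref{eq:QAP} follows from Lemma~\ref{lem:qap}. The last two statements follow because each of the four relaxations has a compact feasible set, and so has an invariant optimal solution.
\end{proof}

\subsection{Singularity degree and error bounds}

The singularity degree depends on the description of a set, and not only on the set. We now show that the relaxations are at least as degenerate as the given description of $\cF$.

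\begin{theorem}\label{thm:sd}
In Theorem~\ref{thm:main}, let $\cF\ne\emptyset$. Then the optimality system of each of the four relaxations has singularity degree at least $\sd(\cC^p,\cL)$, and each of its error bound exponents is also one of $(\cC^p,\cL)$. This remains true after the \FR{} \eqref{eq:face}, after \SR{} by any subgroup of $\cG$, and after both.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:retract}, it suffices to show that $(\cC^p,\cL)$ is a retract. Let $\Psi_0(X)$ be $\Psi(X)$ with the entries on the edges set to zero. For \eqref{eq:GP} and $\vartheta'$ take
\[
\iota(X)=(\Psi(X),\Psi_0(X)),\qquad\rho(Y,Y')=\Pi(\mathcal R_\cG(Y)).
\]
For $\vartheta$, omit the second component. The set $\Delta$ generates the cone $\cC^p$, so Lemma~\ref{lem:forward} shows that $\iota$ maps cone to cone. The affine identities in that lemma extend from $\Delta$ to its affine hull, the hyperplane $\sigma=1$. So $\iota$ maps $\cL$ into the affine space of the optimality system. The conditions on $\rho$ follow from \eqref{eq:Pi} and Theorem~\ref{thm:main}.

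For \eqref{eq:QAP}, take $\iota(X)=\big(\Theta(\Psi(X)),\Theta(\Psi_0(X))\big)$ for $\sigma(X)=1$, extended linearly, and $\rho(Z,Z')=\Pi(\mathcal R_\cG(\Upsilon(Z)))$. Let $X\in\Delta$. The first component of $\iota(X)$ is positive semidefinite by Lemmas~\ref{lem:qap} and~\ref{lem:forward}. The second is nonnegative since $I\le\Psi_0(X)\le J$. The other conditions follow as before, using Lemma~\ref{lem:qap}.

For $Y=\Psi(X)$, the first matrix in \eqref{eq:three} annihilates $e^\perp$ and the other two annihilate $e$. So $\Theta(\Psi(X))$ lies in the face \eqref{eq:face}. Also, $\Theta(\Psi_0(X))$ satisfies the second equation of \eqref{eq:QAP}. Finally, in all cases the image of $\iota$ is invariant. The same maps therefore serve after either reduction.
\end{proof}

\subsection{Objective functions}

If we allow weights, then we can prescribe the objective function as well.

\begin{corollary}\label{cor:obj}
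In Theorem~\ref{thm:main}, let $\cF\neq\emptyset$, let $c$ be a rational linear form, and let $p^*=\min_{X\in\cF}c(X)$. Suppose that there are multipliers $y_a$ with
\[
c(X)\ge p^*\sigma(X)+\sum_{a\in\cA}y_a\,a(X),\qquad\forall X\in\cC^p,
\]
as is the case under strict feasibility. Then there is a rational $C\in\cJ_\cG$ with zero diagonal such that, for all large $\mu$, the relaxations \eqref{eq:GP} and \eqref{eq:QAP} with $\mu A+C$ in place of $A$ have optimal value $p^*$. Their reduced optimal sets are affinely isomorphic to the set of minimizers of $c$ on $\cF$.
\end{corollary}
\begin{proof}
Choose $C\in\cJ_\cG$ with $\langle C,Y\rangle=c(\Pi(Y))$ on $\cJ_\cG$. We make its diagonal zero by adding a multiple of $mI-J$, which is orthogonal to all feasible points of \eqref{eq:GP}.

The invariant feasible points lie in the polyhedron of all $Y\in\cJ_\cG$ that have unit diagonal, are nonnegative, and satisfy the inequalities in Lemma~\ref{lem:back}. By that lemma, the points of this polyhedron with $\langle A,Y\rangle=0$ lie in $\Psi(\cL)$. Hoffman's linear error bound for polyhedra~\cite{Hof} gives $\dist(\Pi(Y),\cL)=O(\langle A,Y\rangle)$ on the polyhedron. For feasible $Y$ we also have $\Pi(Y)\in\cC^p$. So there is a $\kappa$ such that every invariant feasible $Y$ satisfies
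\[
\langle\mu A+C,Y\rangle\ge p^*+(\mu-\kappa)\langle A,Y\rangle .
\]
For $X\in\cF$ the value of $\Psi(X)$ is $c(X)$. If $\mu>\kappa$, the claim now follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:qap}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{A dichotomy for transitive groups}

A \emph{$K$-graph} is a graph on $\Lambda\times H$ that is invariant under $K\times H$, where $H$ is any finite abelian group acting on itself. If $K$ acts regularly, then the $K$-graphs are the Cayley graphs of the groups $K\times H$, and $A_K$ is commutative exactly when $K$ is abelian.

To obtain high singularity degree we use repeated squaring, as in the examples of Khachiyan and Sturm, see~\cite{Ram,Stu}. The blocks of $A_K$ need not be defined over the rationals. The next lemma provides a rational substitute for squaring.

\begin{lemma}\label{lem:square}
Suppose that $\cJ_K$ contains two matrices that do not commute. Then there are rational $C_0,C_1\in\cJ_K$ and $\kappa\ge1$ such that the functions
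\[
f(s)=\lambda_{\max}(C_0+sC_1),\qquad g(s)=f(s)+f(-s)-2f(0)
\]
satisfy $0<g(s)\le\kappa s^2$ for all $s\ne0$.
\end{lemma}
\begin{proof}
The matrices in $\cJ_K$ with the largest number of distinct eigenvalues form an open set. Let $C$ be a rational one, with spectral projections $P_j\in\cJ_K$. For each $X\in\cJ_K$, the matrix $P_jXP_j$ is a multiple of $P_j$. Otherwise $C+\epsilon P_jXP_j$ would have more distinct eigenvalues for small $\epsilon>0$.

If every $R_i$ commuted with every $P_j$, then $\cJ_K$ would be spanned by the $P_j$, contrary to the hypothesis. So there are $P=P_j$, $C_1=R_i$ and a real $\mu$ with
\[
(I-P)C_1P\ne0,\qquad PC_1P=\mu P .
\]
Let $\alpha$ be rational and closer to the eigenvalue of $C$ belonging to $P$ than to any other. Put $C_0=-(C-\alpha I)^2$. Then $P$ is the projection onto the top eigenspace of $C_0$.

Every unit vector $x$ in the range of $P$ has $x^T(C_0+sC_1)x=f(0)+\mu s$. If this number were $f(s)$ for some $s\ne0$, then all these vectors would be eigenvectors of $C_0+sC_1$, and hence of $C_1$. This is impossible, so $f(s)>f(0)+\mu s$ for $s\neq0$.

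Let $\epsilon_0>0$ be the gap below the top eigenvalue of $C_0$. For any unit vector $x$, with $y=(I-P)x$, we have
\[
x^T(C_0+sC_1)x-f(0)-\mu s\le-\epsilon_0\|y\|^2+3|s|\,\|C_1-\mu I\|\,\|y\|\le\frac{9\|C_1-\mu I\|^2}{4\epsilon_0}s^2 .
\]
Adding the bounds for $s$ and $-s$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:dich}
Let $K$ be a transitive permutation group.
\begin{enumerate}
\item Suppose that $A_K$ is commutative. Then, for every $K$-graph, \SR{} by $K\times H$ turns the four relaxations into linear programs. The reduced optimality systems have singularity degree at most one and an error bound with exponent one.
\item Suppose that $A_K$ is not commutative. Then there is a $c>0$ such that each of the following holds for infinitely many $K$-graphs $\Gamma$, with $N=qm$ vertices and a suitable $q$.
\begin{enumerate}
\item The optimality systems of the four relaxations have singularity degree at least $N^c$, and have no error bound with exponent above $2^{-N^c}$. This holds before and after the \FR{} \eqref{eq:face} and \SR{} by $K\times H$.
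\item We have $\ m-2^{-2^{N^c}}\le\vartheta'(\Gamma)\le\vartheta(\Gamma)<m$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is classical. The algebra $A_K\otimes A_H$ is commutative, and so is its tensor product with the commutant of $\aut(B)$. Their symmetric matrices can be diagonalized simultaneously, so the reduced cones are polyhedral. Strict complementarity in linear programming and Hoffman's bound~\cite{Hof} give the rest.

For part 2, we may assume that $\cJ_K$ contains two matrices that do not commute, by replacing $K$ with $K\times\Z_4$. Indeed, $A_K$ contains two noncommuting matrices, each of them symmetric or skew-symmetric. Take the Kronecker product of a symmetric one with $I$, and of a skew-symmetric one with a fixed nonzero skew-symmetric circulant of order four. The results are symmetric and do not commute.

Take $C_0,C_1,\kappa$ from Lemma~\ref{lem:square}, and let $P$ project onto the top eigenspace of $C_0$. After adding an integer multiple of $I$ to $C_0$, we have $f\ge0$ on $[-1,1]$. For $r\ge1$, consider the system in $Q,X_j^\pm\in\cC$ and nonnegative scalars $s_j,b_j^\pm$ given by
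\begin{equation}\label{eq:chain}
\begin{gathered}
\trace(Q)=1,\qquad s_r=0,\\
X_j^\pm=b_j^\pm I-(C_0\pm s_jC_1),\qquad s_{j+1}=b_j^++b_j^--2\langle C_0,Q\rangle,\qquad0\le j<r .
\end{gathered}
\end{equation}
A feasible point has $b_j^\pm\ge f(\pm s_j)$ and $\langle C_0,Q\rangle\le f(0)$. So $s_{j+1}\ge g(s_j)$, and $s_r=0$ forces $s_0=0$.

For $0\le\tau\le1/(2\kappa)$, define a point $X(\tau)$ by
\[
Q=P/\trace(P),\qquad s_0=\tau,\qquad b_j^\pm=f(\pm s_j),\qquad s_{j+1}=g(s_j),
\]
with $X_j^\pm$ as in \eqref{eq:chain}. Then $s_j\le(\kappa\tau)^{2^j}$. This point lies in the cone and satisfies every equation except possibly $s_r=0$. On all these points $\sigma$ is bounded by an integer of size $O(r)$. We impose this bound and pass to a $K$-system as in Remark~\ref{rem:normal}. We keep the name $X(\tau)$ for the corresponding points of $\Delta$. The system has size polynomial in $r$, so the graph of Theorem~\ref{thm:main} has $N\le r^{O(1)}$ vertices for $r\ge2$.

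(a) The point $X(0)$ is feasible. As $\tau\to0$, $\dist(X(\tau),\cF)$ is at least a constant times $\tau$, while $\dist(X(\tau),\cL)=O(\tau^{2^r})$. So no error bound exponent exceeds $2^{-r}$. By Theorem~\ref{thm:sturm}, the singularity degree is at least $r$. Now apply Theorem~\ref{thm:sd}, and let $r$ grow.

(b) Add to \eqref{eq:chain} the equation $s_0=\tau$, for a fixed rational $0<\tau\le1/(2\kappa)$. Then $\cF=\emptyset$, and so the resulting graph has $\vartheta(\Gamma)<m$. By Lemma~\ref{lem:forward}, the entries of $\Psi(X(\tau))$ on the edges have absolute value at most $\epsilon=2^{-2^r}$. Set these entries to zero, add $N\epsilon I$, and divide by $1+N\epsilon$. The result is feasible for $\vartheta'$, with value at least $m/(1+N\epsilon)\ge m-N^2\epsilon$. Since $N\le r^{O(1)}$, the claim follows for large $r$.
\end{proof}

\begin{remark}
In \cite[Section 3.4]{HSW} it is suggested that nonnegativity constraints raise the singularity degree by at most one. For the split form, Theorem~\ref{thm:dich} shows that this fails even for vertex-transitive graphs. To see this, drop $Y\ge0$ from the optimality system of \eqref{eq:GP} in part 2(a), and keep the equation $\langle A,Y\rangle=0$. Let $k$ be the valency of $\Gamma$, let $\lambda$ be the least eigenvalue of $A$, and let $P$ be its spectral projection. Subject to the other constraints, $\langle A,Y\rangle$ is minimized by $Y_1=J/q+\alpha P$, where $\alpha$ is chosen to give unit diagonal. If this minimum is negative, a convex combination of $Y_1$ and \eqref{eq:slater} is strictly feasible. If it is zero, then $A-\lambda I-(k-\lambda)J/N$ exposes the face generated by $Y_1$. So the singularity degree is at most one without nonnegativity, and at least $N^c$ with it.

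The split form matters here. Let $A_1$ be the adjacency matrix of the clique partition in the proof of Theorem~\ref{thm:main}. Then $\Psi(\cF)$ generates the face of the invariant \DNN{} cone exposed by $A+(A_1+I-J/m)$. If we treat this cone as a single cone, one \FR{} step suffices. The difficulty then lies in describing the face, which is the cone over $\Psi(\cF)$.
\end{remark}

\subsection{Cayley graphs of $2$-groups}

Let $K_h$ be the group of all matrices $\pm M_1\otimes\dots\otimes M_h$, where each $M_j$ is one of
\[
\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad
\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
It has order $2\cdot4^h$ and nilpotency class at most two. We have $K_0=\Z_2$, and $K_1$ is the dihedral group of order eight. A Cayley graph is given below by its adjacency matrix, with rows labelled by the group elements. \emph{Semidefinite feasibility} is the problem of deciding whether rational linear equations have a solution in positive semidefinite blocks of given orders.

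\begin{theorem}\label{thm:cayley}
\leavevmode
\begin{enumerate}
\item Let $h\ge0$. Every nonempty bounded rational affine section of a product of semidefinite cones of order at most $2^h$ is affinely isomorphic to the reduced optimal set of each of the four relaxations, for some Cayley graph of $K_h\times\Z_2^a$ and a transitive group of its automorphisms.
\item Let $h\ge1$. For Cayley graphs of the groups $K_h\times\Z_2^a$ and a given factorization $N=qm$, consider the questions whether \eqref{eq:GP} or \eqref{eq:QAP} has value zero, whether $\vartheta\ge m$, and whether $\vartheta'\ge m$. Each is polynomial-time many-one equivalent to semidefinite feasibility with blocks of order at most $2^h$. If $h$ is part of the input, each is equivalent to general semidefinite feasibility.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K=K_h$ act on itself by left multiplication. For $S\in\mathbb S^{2^h}$ define
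\[
X(S)_{g,g'}=\trace(gSg'^T),\qquad g,g'\in K_h .
\]
Then $X(S)\in\cJ_K$ and $X(S)[0]=\trace(S)$. We have $x^TX(S)x=\trace(GSG^T)$ with $G=\sum_gx_gg$, and $G$ ranges over all real matrices of order $2^h$. So $S\mapsto X(S)$ is an injective rational linear map, and $X(S)\succeq0$ if, and only if, $S\succeq0$. Smaller blocks can be padded with zeros. Part 1 now follows from Remark~\ref{rem:normal} and Theorem~\ref{thm:main}, since $K_h\times\Z_2^a$ acts regularly on the vertices.

For part 2, let $\mathcal B(S)=b$, $S\succeq0$, be a rational system with block diagonal $S$. We first make it bounded by a standard device; compare~\cite{Ram,BCN}. By~\cite{PK}, a feasible system has a solution with $\trace(S)\le2^{2^r}$, where $r$ is a fixed polynomial in the input size. Consider
\[
\mathcal B(S)=\tau_rb,\quad S\succeq0,\quad\trace(S)\le1,\quad\tau_0=\tfrac12,\quad
\begin{bmatrix}1&\tau_j\\\tau_j&\tau_{j+1}\end{bmatrix}\succeq0,\quad\tau_{j+1}\le1\quad(0\le j<r).
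\]
The conditions on the $\tau_j$ force $\tau_r\ge2^{-2^r}$ and allow equality. So the new system is feasible if, and only if, the old one is. Its total trace is $O(r)$, and its new blocks have order at most two. Theorem~\ref{thm:main} reduces its feasibility to each of our questions. If $h$ is not fixed, we take the least $h\ge1$ that accommodates the blocks. Then $|K_h|$ is polynomially bounded.

Conversely, the irreducible representations of $K_h\times\Z_2^a$ are its linear characters, which are $\pm1$-valued, and the products of the defining representation of $K_h$ with the characters of $\Z_2^a$. All are given by signed permutation matrices of order at most $2^h$. An invariant matrix is positive semidefinite exactly when its Fourier transform is positive semidefinite at each irreducible representation, see e.g., \cite[Theorem 1]{DLV}. So \SR{} writes each question as a rational system with blocks of order at most $2^h$. For \eqref{eq:QAP} we first apply Lemma~\ref{lem:qap}.
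\end{proof}

The case $h=0$ of part 1 gives every rational polytope from a Cayley graph of $\Z_2^a$. Tarasov and Vyalyi~\cite{TV} reduced the comparison of numbers given by arithmetic circuits to semidefinite feasibility. Hence the questions in part 2, with $h$ in the input, are PosSLP-hard.

\section{Conclusion}\label{sec:concl}

We have shown that every bounded rational system over the invariant semidefinite cone of a transitive group $K$ appears in the reduced \DNN{} relaxations of a vertex-transitive graph, at the cost of an abelian factor in the group and a polynomial increase in size. The reductions \SR{} and \FR{} make the blocks small and the feasible set regular. They do not simplify the optimal set beyond what the block structure implies. In particular, the commutative case, where \SR{} gives a linear program, is the only one in which the singularity degree stays bounded for all $K$-graphs.

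Our results concern exact values and distances to optimal solutions. They do not conflict with the approximation of these bounds in polynomial time. The number of parts $q$ in our instances grows with the input, and the groups are imprimitive. We do not know whether universality holds for vertex-transitive graphs with a fixed number of parts $q\ge3$, or for primitive groups.

\end{document}
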